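# Tight Bounds on the Cost of Forbidding Revisits in Symmetric, Unlimited-Range Quadrotor Delivery

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much is lost when a delivery route may not return to a warehouse or truck stop that it has left. We assume symmetric metric costs and a quadrotor that has unlimited range and is at least as fast as the truck. Mathew, Smith and Waslander proposed Kernel Sequence Enumeration as an exact algorithm for unit-capacity delivery from $m$ warehouses. We show that it is not exact: with fully stocked warehouses, its worst-case ratio is exactly $(3m-2)/(2m-1)$. If $r\le m-1$ revisits are allowed, the ratio is exactly $(3m-2-r)/(2m-1)$, and the same holds for their minimum-time truck–quadrotor problem. Allowing a fixed number $k$ of visits to every warehouse leaves the worst case over all $m$ at $3/2$ in general metrics, but lowers it to $1+\Theta(k^{-2})$ in the Euclidean plane. For the Traveling Salesman Problem with Drone, in which the truck also serves customers and may wait for round trips, the worst-case ratio is exactly $5/3$ when the two vehicles' travel times need not be proportional. The best earlier upper bound known to us is $2$.**

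***Note to Practitioners*—Route planners often use each stop only once, because this keeps models small. Under the assumptions above, this rule lengthens the best route by at most one half, or by at most two thirds if the truck also delivers. Neither figure can be lowered. These are worst-case results and do not describe typical instances.**

***Index Terms*—Vehicle Routing, Worst-Case Analysis, Euler Tours, Unmanned Aerial Vehicles.**

## I. INTRODUCTION

A quadrotor that carries one package must be reloaded between deliveries. Mathew, Smith and Waslander [1] studied two ways of doing so. In the Heterogeneous Delivery Problem (HDP), a truck meets the quadrotor at designated stops. In the Multiple Warehouse Delivery Problem (MWDP), the quadrotor reloads at static warehouses.

For $n$ deliveries and $m$ warehouses, they gave the Kernel Sequence Enumeration (KSE) algorithm, which runs in $O((nm)^{m+1})$ time. Its exactness rests on the claim that an optimal route never returns to a warehouse it has left [1, Sec. V-B]. Their statement of the HDP imposes the same rule on the truck, although their reduction to the Generalized Traveling Salesman Problem (GTSP) does not.

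The claim fails with four deliveries. On a line, put the start at $0$, warehouses at $1$ and $3$, and deliveries at $0,2,2,3$. Flying out and back costs $6$ and uses the first warehouse twice. Every route without a revisit costs at least $8$. The usual shortcut around a repeated vertex is unavailable, because it would remove a reload. In this paper we find the largest possible loss, and the rate at which it falls as revisits are permitted.

### A. Contributions

All results assume symmetric metric costs, unlimited range, and a quadrotor at least as fast as the truck. Unless stated otherwise, the capacity is one and every package is available at every stop.

First, for the MWDP and the minimum-time HDP with $m\ge2$ stops, we show that the worst-case ratio of the best route with at most $r$ revisits is exactly

$$\rho(m,r)=1+\frac{m-1-r}{2m-1},\qquad 0\le r\le m-1 .$$

The case $r=0$ gives the ratio of KSE. We also give tight constants for larger capacities and for restricted stock.

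Second, we allow $k$ visits to every warehouse. The worst case over all $m$ remains $3/2$ in general metrics. In Euclidean space of fixed dimension $D\ge2$, it is $1+\Theta(k^{-2/(D-1)})$.

Third, we show that the ratio for the Traveling Salesman Problem with Drone (TSP-D), with waiting allowed, is exactly $5/3$. The lower bound uses truck and quadrotor times that are not proportional.

### B. Related Work

The reductions of [1] to the TSP and the GTSP permit revisits, so our counterexample does not affect them. The MWDP also remains polynomial for fixed $m$: Barvinok et al. [2] solve the TSP in which all connections pass through a fixed number of hubs. Routing with reloads at intermediate depots is studied in [3].

Agatz, Bouman and Schmidt [4] observed that revisits can help in the TSP-D. The closest work to ours is by Morandi, Leus, Matuschke and Yaman [5, Prop. 5.2 of the arXiv version]. They replace flights by round trips during which the truck waits, and then shortcut the truck route. For one drone and single-customer flights this gives a factor of $2$, which is tight in their model, where flights are subject to a battery limit.

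We use the same replacement. The new step is to show that, without a range limit, a fixed fraction of the remaining weight can be exempted from it. Our proofs also use Kotzig's method of merging closed trails [6] and the packing argument of Dudley [7] and Bronshtein and Ivanov [8]. Both arguments are included below.

*Organization:* Section II states the problem. Sections III and IV prove the matching lower and upper bounds. Section V treats Euclidean instances, and Section VI treats the TSP-D.

### C. Definitions and Nomenclature

A *metric* is symmetric and satisfies the triangle inequality; distinct vertices may be at distance zero. A *worst-case ratio* is a supremum over instances.

Graphs may have loops and parallel edges. Every edge has two *ends*, and the degree of a vertex counts ends. A graph is *Eulerian* if it is connected and all degrees are even.

A *pairing* divides the ends at each vertex into pairs, called *passages*. It decomposes the edges into closed trails, and it is an *Euler tour* if there is only one trail. If two passages at a vertex lie on different closed trails, exchanging an end of one with an end of the other merges the trails.

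## II. DELIVERY WITH LIMITED REVISITS

*Vertices:* There is a start vertex $w_0$, a set $V_w$ of $m\ge2$ stops, and a set $V_d$ of $n$ deliveries.

*Edge Costs:* The quadrotor cost $c_q$ is a metric on all vertices. The truck cost $c_t$ is a metric on $\{w_0\}\cup V_w$, where $c_q\le c_t$. A *sortie* $(u,d,v)$ launches at $u$, serves $d$, and lands at $v$. It costs

$$\max\{c_q(u,d)+c_q(d,v),\ c_t(u,v)\}.\tag{1}$$

*Routes:* A route is a sequence $P=(w_0,u_1,d_1,\dots,u_n,d_n,u_{n+1})$ that lists every delivery once, with $u_1,\dots,u_n\in V_w$ and $u_{n+1}=w_0$. Its cost $c(P)$ is $c_t(w_0,u_1)$ plus the costs of the sorties $(u_i,d_i,u_{i+1})$.

As in [1], $d_i$ is *localized* if $u_i=u_{i+1}$, and *transitional* otherwise. A *visit* is a maximal run of equal terms in $u_1,\dots,u_n$. Thus visits and transitional deliveries are equal in number. Every visit to a stop after its first is a *revisit*.

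**Problem II.1** (Cost of Limiting Revisits). Let $\mathrm{OPT}$ be the minimum cost of a route. Let $\mathrm{OPT}_r$ be the minimum with at most $r$ revisits in total, and $\mathrm{OPT}^{(k)}$ the minimum with at most $k$ visits to each stop. Determine the worst-case ratios $\mathrm{OPT}_r/\mathrm{OPT}$ and $\mathrm{OPT}^{(k)}/\mathrm{OPT}$.

**Remark II.2** (Relation to the MWDP and HDP). If $c_t=c_q$, then $c(P)$ is the distance flown. This is the MWDP with fully stocked warehouses, and KSE returns a route of cost $\mathrm{OPT}_0$. For general $c_t$ we obtain the minimum-time HDP of [1, Sec. IV-D], with equal docked and undocked truck times. Cost (1) is that of their pattern $\beta$. Their pattern $\alpha$ costs $2c_q(u,d)+c_t(u,v)$, which is never smaller.

The *route graph* $H(P)$ has the stops used by $P$ as vertices and one edge for each delivery. For $i<n$, the edge of $d_i$ joins $u_i$ to $u_{i+1}$, and its weight $\omega$ is the cost of the sortie. The edge $e^*$ of $d_n$ joins $u_n$ to $u_1$ by way of $w_0$. Its weight is the cost of the last sortie plus $c_t(w_0,u_1)$. This graph is Eulerian and has total weight $c(P)$.

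The delivery $d$ of any edge $e=uv$, including $e^*$, can be localized at the nearer of $u$ and $v$ at cost

$$2\min\{c_q(u,d),c_q(d,v)\}\le c_q(u,d)+c_q(d,v)\le\omega(e).\tag{2}$$

## III. PROOF OF THE LOWER BOUND

**Theorem III.1.** *For every $m\ge2$ there is an MWDP instance on a line, with $m$ warehouses and $2m$ deliveries, with the following property. For $0\le r\le m-1$, every route with at most $m+r$ transitional deliveries costs at least $\rho(m,r)\,\mathrm{OPT}$. In particular, $\mathrm{OPT}_r\ge\rho(m,r)\,\mathrm{OPT}$.*

*Proof.* Put $w_0$ at $0$ and the warehouses at $1,3,\dots,2m-1$. Put one delivery at $0$, two at each of $2,4,\dots,2m-2$, and one at $2m-1$.

Consider the route that flies to $2m-1$ and back, reloading at each warehouse it passes. It serves one delivery of each pair in each direction, the delivery at $2m-1$ when it turns, and the delivery at $0$ last. It costs $4m-2$. This is optimal, since every route must reach $2m-1$.

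Now take a route with at most $m+r$ transitional deliveries. Of the $2m-1$ deliveries at even points, at least $m-1-r$ are localized, and each of these costs at least $2$. Deleting their sorties leaves a closed walk from $0$ that still reaches $2m-1$. The route therefore costs at least

$$4m-2+2(m-1-r)=\rho(m,r)(4m-2).\qquad\blacksquare$$

## IV. SOLUTION APPROACH FOR REMOVING REVISITS

**Theorem IV.1.** *In the model of Section II, let $0\le r\le m-1$. Every route $P$ can be transformed in polynomial time into a route with at most $r$ revisits and cost at most $\rho(m,r)\,c(P)$.*

We will cut an Euler tour once at each stop and replace each piece by a single sortie. A piece can retain one delivery, and its other deliveries must be localized. The task is to choose the tour and the cuts so that the retained edges are heavy.

### A. Cutting an Euler Tour

A *signing* gives every end a sign $\pm1$. It is *valid* if the signs at each vertex sum to at most $2$. An edge with two plus ends is *kept*, and an edge with two minus ends is a *break*. Breaks will be needed only in Section VI.

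**Lemma IV.2.** *Given a valid signing of an Eulerian graph with at least one edge, one can find an Euler tour and mark one passage at each vertex so that the following holds. If the tour is cut at the marks and inside the breaks, every piece contains at most one kept edge.*

*Proof.* By validity, there is a pairing with at most one $(+,+)$ passage at each vertex. If it has several closed trails, connectivity gives two passages at one vertex that lie on different trails. If these contain ends of equal sign, exchange those ends. Otherwise the passages are $(+,+)$ and $(-,-)$, and any exchange makes both mixed. Either way, two trails merge and the number of $(+,+)$ passages at that vertex does not increase. Repeat until one trail remains.

At each vertex, mark the $(+,+)$ passage, or any passage if there is none. Follow the tour from a kept edge. We arrive at the next vertex by a plus end. Unless the passage is marked, we leave by a minus end. Unless the new edge is a break, we again arrive by a plus end. Hence we meet a mark or a break before entering another kept edge. ∎

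We construct signings by the following *trail rule*. To *direct* an edge means to give its tail $+1$ and its head $-1$. Designate some edges of a trail alternately as kept edges and breaks. On a closed trail the alternation must be cyclic. On an open trail the first and last designated edges must be kept.

Every other edge then lies on a stretch between a kept edge and either a break or an extremity of the trail. Direct it toward that kept edge. If nothing is designated, direct all edges along the trail. In all cases, every passage inside the trail has sum zero.

For a weighted graph $H$, give each end the weight of its edge. Let $\sigma(H)$ be the sum, over all vertices, of the two largest end weights at the vertex. Missing ends count as zero.

**Lemma IV.3.** *An Eulerian graph $H$ with $p$ vertices and at least one edge has a valid signing with no breaks and exactly $p$ kept edges, whose total weight is at least $\sigma(H)/2$.*

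*Proof.* At each vertex, pair the two heaviest ends and call this passage *heavy*. Pair the other ends arbitrarily. Cutting at the heavy passages gives $p$ open trails and possibly some closed trails.

Designate a heaviest edge of each open trail as kept, and apply the trail rule to all trails. Only heavy passages have nonzero sum, so the signing is valid. Each kept edge weighs at least the average of the first and last ends of its trail. Summing over the open trails gives $\sigma(H)/2$. ∎

**Lemma IV.4.** *Suppose $H$ has at most $m$ vertices, and its edges form two forests and at most one further edge. Then $\sigma(H)\ge\frac{2m}{2m-1}\,\omega(H)$.*

*Proof.* For $t\ge0$, let $E_t$ be the set of edges of weight greater than $t$. Let $A_t$ be the set of vertices of degree one in $E_t$, and $B_t$ the set of vertices of degree at least two. Then

$$\omega(H)=\int_0^\infty|E_t|\,dt,\qquad\sigma(H)=\int_0^\infty(|A_t|+2|B_t|)\,dt .$$

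Suppose $E_t\ne\emptyset$. If $B_t\neq\emptyset$, at most $2|B_t|-1$ edges have both ends in $B_t$, and at most $|A_t|$ other edges belong to $E_t$. If $B_t=\emptyset$, then $|A_t|=2|E_t|$. Since $|E_t|\le2m-1$, both cases give

$$|A_t|+2|B_t|\ge|E_t|+1\ge\tfrac{2m}{2m-1}|E_t| .$$

Integration completes the proof. ∎

### B. The Route Transformation

**Algorithm 1: Removing all but $r$ revisits from $P$.**

1. Let $H=H(P)$, and choose a spanning tree $T$ that avoids $e^*$. Repeatedly delete cycles, including loops, that avoid $T\cup\{e^*\}$. Call the result $H'$.
2. Apply Lemmas IV.3 and IV.2 to $H'$, and cut the tour at the marks.
3. Repeat $r$ times, or until all edges of $H'$ are kept: keep the heaviest unkept edge, and add a mark between it and the other kept edge of its piece.
4. Replace each piece by one sortie that serves the delivery of its kept edge. In the piece containing $e^*$, the sortie lands at $w_0$, as described below.
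5. Localize every remaining delivery as in (2).

*Run-time:* Each step takes polynomial time.

### C. Correctness of the Transformation

*Proof of Theorem IV.1.* An Eulerian graph has no bridge, so $T$ exists. The graph $H'$ is Eulerian and contains all $p\le m$ vertices of $H$. Its edges consist of $T$, a forest, and $e^*$.

Step 2 produces $p$ pieces and $p$ kept edges, so each piece has exactly one. By Lemmas IV.3 and IV.4, the unkept edges of $H'$ weigh at most $\frac{m-1}{2m-1}\omega(H')$. There are at most $(2p-1)-p\le m-1$ of them. Step 3 keeps the $r$ heaviest, or all of them if there are fewer. The remaining unkept weight is therefore

$$U\le\frac{m-1-r}{2m-1}\,\omega(H').$$

Consider a piece from $u$ to $v$ that does not contain $e^*$, and let $d$ be its kept delivery. Let the truck follow the piece. Let the quadrotor follow the truck, except on the kept edge, where it flies through $d$. Since $c_q\le c_t$, each vehicle's path has length at most the weight of the piece. By the triangle inequality, so does the cost of the sortie $(u,d,v)$.

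The piece containing $e^*$ passes through both its kept delivery $d$ and $w_0$. By symmetry, we may orient the whole tour so that $d$ comes first in this piece. Divide the piece at $w_0$, splitting $\omega(e^*)$ into its two defining terms. By the same argument, the first part pays for a final sortie $(u,d,w_0)$, and the second pays for an initial move from $w_0$ to $v$.

The resulting route uses all $p$ stops and has at most $p+r$ visits. Step 5 inserts round trips into existing visits, so there are at most $r$ revisits. By (2), the total cost is at most

$$\omega(H')+U+\bigl(\omega(H)-\omega(H')\bigr)\le\rho(m,r)\,c(P).\qquad\blacksquare$$

Theorems III.1 and IV.1 together give the following.

**Corollary IV.5.** *For the MWDP with symmetric costs and $m\ge2$ fully stocked warehouses, the worst-case ratio of KSE is exactly $(3m-2)/(2m-1)$. If KSE is extended to kernel sequences of up to $m+r$ transitional deliveries, with repeated warehouses allowed and $0\le r\le m-1$, its ratio is exactly $\rho(m,r)$. Thus kernel length $2m-1$ is necessary and sufficient for exactness.*

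### D. Larger Capacity and Restricted Stock

Suppose a sortie may serve up to $Q$ deliveries, with the length of the whole flight used in (1). Visits are defined as before from the sequence of launch stops.

**Theorem IV.6.** *For fixed $Q,k\ge1$ and arbitrarily many stops, the worst-case ratio $\mathrm{OPT}^{(k)}/\mathrm{OPT}$ is exactly $(2Q+1)/(Q+1)$, for both the MWDP and the minimum-time HDP of Section II.*

*Proof.* Put $\lambda=2Q/(Q+1)<2$. The flight of an edge $e=uv$, skipping $w_0$ if present, has at most $Q+1$ hops. Delete the longest, and serve the deliveries on its two sides by round trips from $u$ and $v$. This costs at most $\lambda\,\omega(e)$.

Use this replacement in Step 5 of Algorithm 1, with $r=0$. Since $U\le\omega(H')/2$, the cost is at most

$$(1+\lambda/2)\,\omega(H')+\lambda\bigl(\omega(H)-\omega(H')\bigr)\le(1+\lambda/2)\,c(P).$$

This proves the upper bound.

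For the lower bound, take warehouses $h,v_1,\dots,v_N$, with $w_0$ located at $h$. Join $h$ to each $v_i$ by two paths of $Q+1$ unit edges, all internally disjoint, and use shortest-path distances. Put one *inner* delivery at each internal vertex, and $2NQ$ deliveries at each $v_i$. Going out on one path and back on the other gives $\mathrm{OPT}\le2N(Q+1)$.

If a route never stops at some $v_i$, the deliveries there need at least $2N$ sorties, each costing at least $2(Q+1)$. Such a route costs at least $2\,\mathrm{OPT}$. Consider instead a route that stops at every $v_i$ and visits $h$ at most $k$ times. A sortie with $j\le Q$ inner deliveries is of one of three types.

1. It starts and ends at the same location. Its walk either contains a cycle, of length $2Q+2$, or traverses at least $j$ edges at least twice each. It costs at least $2j$.
2. It joins two different vertices $v_i$. It costs at least $2Q+2\ge2j+2$.
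3. Exactly one of its ends is located at $h$. There are at most $2k+1$ such sorties, and each costs at least $2j-2Q$.

Every $v_i$ is left at least once, and at most $k+1$ of these departures end at $h$ or $w_0$. So at least $N-k-1$ sorties have type 2. There are $2NQ$ inner deliveries, and the total cost is at least

$$4NQ+2(N-k-1)-2Q(2k+1).$$

Divide by $2N(Q+1)$ and let $N\to\infty$. ∎

The formulation in [1] also allows a package to be stocked at only some warehouses.

**Proposition IV.7.** *For the unit-capacity MWDP with symmetric costs and restricted stock, the worst-case ratio $\mathrm{OPT}_0/\mathrm{OPT}$ is exactly $2$.*

*Proof.* In an optimal route, select the last sortie launched from each used warehouse. It lands at $w_0$ or at a warehouse whose last launch is later. The selected sorties therefore form a tree directed toward $w_0$.

Traverse this tree depth first, loading at each warehouse only when leaving it toward its parent. After shortcutting, this gives a route without revisits, at no more than twice the cost of the selected sorties. Localize every other delivery at its original launch warehouse, which at most doubles its cost.

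For the lower bound, put warehouses at $0$ and $1$, and $w_0$ at $0$. At each of the two points put $N$ deliveries stocked only at the other point. Then $\mathrm{OPT}=2N$. A route without revisits localizes at least $2N-2$ deliveries, each at cost $2$. ∎

## V. THE EUCLIDEAN MULTIPLE WAREHOUSE DELIVERY PROBLEM

By Theorem IV.6, no fixed number of visits per warehouse improves on $3/2$ in general metrics. In Euclidean space, additional visits do help.

**Theorem V.1.** *Fix $D\ge2$. Over Euclidean MWDP instances in $\mathbb R^D$ with unit capacity and full stock, the worst-case ratio $\mathrm{OPT}^{(k)}/\mathrm{OPT}$ is $1+\Theta(k^{-2/(D-1)})$.*

Throughout this section, $\gamma=(D-1)/2$ and all constants depend only on $D$.

### A. Lower Bound

Let $N=2k+2$. Choose unit vectors $v_1,\dots,v_N$ at mutual distance at least $\theta$, where $\theta\le1$ and $\theta=\Omega(N^{-1/(D-1)})$. Put warehouses at the origin and at each $v_i$, and put $w_0$ at the origin. Spoke $i$ has two deliveries at $v_i/2$ and one at $v_i$. Then $\mathrm{OPT}\le2N$.

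Give each midpoint delivery base cost $1$ and each other delivery base cost $0$. The base costs sum to $2N$, and no sortie costs less than its base. For $j\ne i$,

$$|v_i/2-v_j|=\sqrt{\tfrac14+\tfrac12|v_i-v_j|^2}\ \ge\ \tfrac12+\tfrac{\theta^2}4 .$$

Hence a sortie exceeds its base by at least $\theta^2/4$ if it serves spoke $i$ and starts or ends at some $v_j$ with $j\ne i$.

Take a route with at most $k$ visits to the origin. If it never stops at $v_i$, assign to $i$ the sortie serving the delivery at $v_i$. This has excess at least $\theta^2/4$. Otherwise assign to $i$ a sortie that leaves $v_i$ for another vertex. At most $k+1$ of these end at the origin. The rest join two different $v_j$, and so have excess at least $\theta^2/4$.

Each sortie is assigned at most twice. The total excess is thus at least $(N-k-1)\theta^2/8=N\theta^2/16$, and the ratio is at least $1+\theta^2/32$. ∎

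### B. Splitting Off Two Sorties

Let $H$ be the graph of an optimal route. We will modify its edges but not its vertices. Let $R_d$ be the distance from delivery $d$ to the nearest vertex of $H$. By (2), $2\sum_dR_d\le\mathrm{OPT}$.

A *leg* at $w$ is an end at $w$ of a non-loop edge other than $e^*$. Its *length* is the distance from $w$ to the delivery of that edge. Take two legs at $w$, on edges $(w,d_i,u_i)$ and $(w,d_j,u_j)$. To *split* them is to replace these edges by $(u_i,d_i,u_j)$ and a loop serving $d_j$ from its nearest vertex.

Suppose both legs enter $w$ in some directed Euler tour, and $w$ has a third leg. Reversing the closed subtrail between the two arrivals makes the two edges consecutive. The split then leaves $H$ Eulerian on the same vertices, and we call it *admissible*. Among any three legs at $w$, two have the same direction, so some split is admissible.

Place $w$ at the origin, and write

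$$\ell_j=|d_j|,\qquad s_j=|d_j-u_j|,\qquad R_j=R_{d_j},\qquad f_j(x)=|x-u_j|-|x|.$$

Note that $R_j\le\min\{\ell_j,s_j\}$ and $f_j\le|u_j|\le\ell_j+s_j$. The split increases the weight by

$$\Delta_{ij}=f_j(d_i)+2R_j-\ell_j-s_j\ \le\ 2R_j\ \le\ 2\ell_j.\tag{3}$$

**Lemma V.2.** *There is a constant $C\ge2$ with the following property. Let $0<\delta\le1$ and $L>0$. Among any more than $C\delta^{-\gamma}$ legs at $w$ with lengths in $(L/2,L]$, there is an admissible split with $\Delta_{ij}\le\delta R_j$.*

*Proof.* Scale so that $L=1$. Direct an Euler tour so that at least half of the given legs enter $w$, and call that set $S$. Suppose $\Delta_{ij}>\delta R_j$ for all distinct $i,j\in S$. By (3),

$$f_j(d_i)>\tau_j:=\ell_j+s_j-(2-\delta)R_j\ge0 .$$

On the other hand, $f_j(d_j)=s_j-\ell_j$, so

$$\tau_j-f_j(d_j)=2\ell_j-(2-\delta)R_j\ge\delta\ell_j\ge\delta/2 .$$

The set $\{x:f_j(x)\ge\tau_j\}$ is convex, since squaring describes it by

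$$2\tau_j|x|+2\langle x,u_j\rangle\le|u_j|^2-\tau_j^2 .$$

As $f_j$ is $2$-Lipschitz, $d_j$ is at distance at least $\delta/4$ from the convex hull of the other deliveries in $S$. So there is a unit vector $z_j$ with $\langle z_j,d_j-d_i\rangle\ge\delta/4$ for all $i\in S\setminus\{j\}$.

Choose $t_j\ge1$ so that $y_j=d_j+t_jz_j$ has norm $2$. Expanding the square gives

$$|y_i-y_j|^2\ge2t_i\langle z_i,d_i-d_j\rangle+2t_j\langle z_j,d_j-d_i\rangle\ge\delta .$$

A sphere of radius $2$ holds only $O(\delta^{-\gamma})$ points at mutual distance at least $\sqrt\delta$. This is a contradiction when $C$ is large enough. ∎

### C. Upper Bound

Let $0<\varepsilon\le1$ and $\kappa=\lceil C\varepsilon^{-\gamma}\rceil$. Process the vertices $w$ one at a time, each in two phases.

*Phase 1:* While some interval $(2^{j-1},2^j]$, $j\in\mathbb Z$, contains the lengths of more than $\kappa$ legs at $w$, apply Lemma V.2 with $\delta=\varepsilon$. Afterwards, every interval $(a/2,a]$ contains at most $2\kappa$ leg lengths.

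Loops are never changed again. Phase 1 therefore costs at most $\varepsilon\sum_dR_d\le\varepsilon\,\mathrm{OPT}$ over all vertices.

*Phase 2:* Skip this phase if at most $\kappa$ legs remain. Otherwise set aside the $\kappa$ longest, and let $L_w$ be the least of their lengths. Put $\delta_t=\varepsilon2^{t/2}$, and let $T$ be the least integer with $\delta_T>1$.

For $0\le t<T$, consider the other legs with lengths in $(2^{-t-1}L_w,2^{-t}L_w]$. Apply Lemma V.2 with $\delta_t$ until at most $\kappa2^{-\gamma t/2}$ remain. This takes at most $\kappa$ splits, each costing at most $\varepsilon2^{-t/2}L_w$.

The legs not yet considered have length at most $2^{-T}L_w$. Their total length is at most $4\kappa2^{-T}L_w\le4\kappa\varepsilon^2L_w$. Split them admissibly until at most two remain. By (3), this costs at most $8\kappa\varepsilon^2L_w$.

Summing the geometric series, Phase 2 costs at most $12\varepsilon\kappa L_w$ and leaves $O(\kappa)$ legs at $w$. No later split increases this number.

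*Total cost:* Let $\Phi$ be the total length of the legs at vertices whose processing is not complete. Initially $\Phi\le\mathrm{OPT}$. A split at $w$ removes length $\ell_i+\ell_j$ at $w$. It lengthens at most one other leg, by at most the same amount. So $\Phi$ never increases.

When a vertex completes Phase 2, $\Phi$ falls by at least $\kappa L_w$. Hence $\sum_w\kappa L_w\le\mathrm{OPT}$, and the final graph weighs at most $(1+13\varepsilon)\,\mathrm{OPT}$.

Set aside the loops other than $e^*$, and take an Euler tour that traverses $e^*$ in its original direction. Insert the loops into existing visits. This gives a route with at most $C'\varepsilon^{-\gamma}$ visits to each warehouse, for a constant $C'$.

For $k\ge C'$, choose $\varepsilon=(C'/k)^{1/\gamma}$. For smaller $k$, use Theorem IV.1. This proves Theorem V.1. ∎

## VI. THE TRAVELING SALESMAN PROBLEM WITH DRONE

We use the operation model of [4]. There is a set of nodes, including a depot, with metrics $c_q\le c_t$. An *operation* consists of a truck walk from $u$ to $v$, possibly stationary, and at most one drone node $d$. Its duration is the $c_t$-length of the walk, or $c_q(u,d)+c_q(d,v)$ if that is larger.

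A *tour* is a sequence of consecutive operations from the depot to itself, in which every node is visited by the truck or is a drone node. It is *revisit-free* if the truck enters no node twice. The truck may wait at a node for any number of round trips.

**Theorem VI.1.** *In this model, the worst-case ratio between the shortest revisit-free tour and the shortest tour is exactly $5/3$.*

An operation may now serve customers in the interior of its truck walk. Such an operation cannot be deleted as in Step 1 of Algorithm 1. It can, however, be cut at an interior customer, which is the role of a break.

### A. Upper Bound

**Lemma VI.2.** *Let $H$ be Eulerian with at least one edge, and let $F$ be a set of edges such that $H-F$ is the union of two forests. Then $H$ has a valid signing whose breaks all lie in $F$ and whose kept edges weigh at least $\omega(H)/3$.*

*Proof.* Form the heavy passages as in Lemma IV.3, treating edges of $F$ as having weight zero. Pair the other ends arbitrarily. Call a closed trail *light* if it has no heavy passage. Merge light trails that share a vertex until they are vertex-disjoint. Define:

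- $X$ as $\sigma(H-F)$ plus the weight of the $F$-edges not on light trails;
- $Y$ as the weight of the $F$-edges that are the only $F$-edge on their light trail;
- $Z$ as the weight of the remaining $F$-edges.

By Lemma IV.4, $X+Y+Z\ge\omega(H)$. We build two signings by the trail rule.

Both treat a light trail with at least two $F$-edges in the same way. Color its $F$-edges with three colors so that cyclically consecutive ones differ. Keep the heaviest color class, and make one $F$-edge in each gap a break. This keeps weight at least $Z/3$ in total, with all passages summing to zero.

In the first signing, cut the non-light trails at their heavy passages. For each resulting open trail, list in order its first edge, its $F$-edges, and its last edge, without repetition. Keep the odd or the even positions of the list, whichever are heavier. An entry between two kept entries lies in $F$; make it a break. A trail of one edge keeps its full weight, which is half the weight of its two ends. Thus the open trails keep at least $X/2$. Designate nothing on the remaining trails. Only heavy passages can have nonzero sum, so the signing is valid.

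In the second signing, cut each light trail with exactly one $F$-edge at one passage, and keep that edge. Designate nothing on the remaining trails, treating the non-light ones as closed. This signing is valid because light trails are vertex-disjoint.

The two signings keep at least $X/2+Z/3$ and $Y+Z/3$. The larger is at least

$$\tfrac23\left(\tfrac X2+\tfrac Z3\right)+\tfrac13\left(Y+\tfrac Z3\right)=\tfrac13(X+Y+Z).\qquad\blacksquare$$

Now take an optimal tour. By shortcutting, we may assume that each node interior to a truck walk occurs there only once over the whole tour, and is not an endpoint of any operation. Let $H$ have the operation endpoints as vertices and the operations as edges, weighted by duration. Let $F$ be the set of operations with an interior truck node.

Fix a spanning tree, and delete cycles that avoid both the tree and $F$ until none remain. Call the result $H'$. If it has no edges, the tour consists of round trips from the depot and is already revisit-free. Otherwise apply Lemmas VI.2 and IV.2.

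Cut the Euler tour at its marks and at one interior truck node of each break. Give each part of a break its truck length as weight. Each piece becomes one operation. The truck follows the piece, skipping unmarked passages but visiting all interior customers. The quadrotor serves the drone node of the kept edge, if there is one. As in Section IV-C, the duration is at most the weight of the piece.

The truck visits the same nodes as before, each once. Every vertex of $H$, including the depot, is an operation endpoint. All other drone nodes can therefore be localized as in (2). The duration is at most

$$\omega(H')+\tfrac23\,\omega(H')+\bigl(\omega(H)-\omega(H')\bigr)\le\tfrac53\,\omega(H).\qquad\blacksquare$$

### B. Lower Bound

Take a tree with depot $h$ and $N$ branches. Branch $i$ has unit edges $ha_i$, $a_iv_i$, $v_ix_i$ and $v_ib_i$, and a second node $a_i'$ at the location of $a_i$. Let $c_q$ be the tree distance.

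Call $a_i,a_i',b_i$ *remote*. Obtain $c_t$ from $c_q$ by adding $10N$ to the distance between distinct nodes whenever at least one is remote. This is a metric with $c_q\le c_t$.

Branch $i$ can be served by three operations of duration $2$. The truck drives $h\to v_i$, then $v_i\to x_i\to v_i$, then $v_i\to h$, while the quadrotor serves $a_i$, $b_i$ and $a_i'$ in turn. The optimum is thus at most $6N$.

Consider a revisit-free tour. If the truck visits a remote node, the duration is at least $10N$, so assume it does not. Group the other nodes as $\{h\}$ and the pairs $\{v_i,x_i\}$. Suppose the truck makes $t$ moves between groups, and visits $n_v$ of the nodes $v_i$ and $n_x$ of the nodes $x_i$. Then $n_v\le t$.

A move between groups costs at least $4$, except for at most two moves at $h$, which cost at least $2$. Each visited $x_i$ adds a further $2$. The driving time is therefore at least $4(t-1)+2n_x$.

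The quadrotor must serve the other $5N-n_v-n_x$ customers in separate operations. At most $t$ of these contain a move between groups. In each of the rest, either the truck is stationary and the flight takes at least $2$, or it drives the unit edge $v_ix_i$ and the flight takes at least $3$. Each such operation adds at least $2$ to the driving time. The duration is thus at least

$$4(t-1)+2n_x+2(5N-n_v-n_x-t)=10N-4+2(t-n_v)\ge10N-4 .$$

Letting $N\to\infty$ completes the proof of Theorem VI.1. ∎

## VII. CONCLUSIONS

For symmetric costs and a unit-capacity quadrotor of unlimited range that is at least as fast as the truck, we determined the worst-case cost of forbidding revisits. It is a factor of $(3m-2)/(2m-1)$ with $m$ fully stocked stops, and $5/3$ when the truck also delivers. For fully stocked warehouses in the plane, the worst-case loss falls quadratically with the number of visits allowed.

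Two questions remain open: the exact TSP-D ratio when the vehicles' travel times are proportional, and the ratio for a truck that carries several quadrotors of unlimited range.

## REFERENCES

[1] N. Mathew, S. L. Smith, and S. L. Waslander, "Planning paths for package delivery in heterogeneous multirobot teams," *IEEE Trans. Autom. Sci. Eng.*, vol. 12, no. 4, pp. 1298–1308, 2015.

[2] A. Barvinok, S. P. Fekete, D. S. Johnson, A. Tamir, G. J. Woeginger, and R. Woodroofe, "The geometric maximum traveling salesman problem," *J. ACM*, vol. 50, no. 5, pp. 641–664, 2003.

[3] B. Crevier, J.-F. Cordeau, and G. Laporte, "The multi-depot vehicle routing problem with inter-depot routes," *Eur. J. Oper. Res.*, vol. 176, no. 2, pp. 756–773, 2007.

[4] N. Agatz, P. Bouman, and M. Schmidt, "Optimization approaches for the traveling salesman problem with drone," *Transp. Sci.*, vol. 52, no. 4, pp. 965–981, 2018.

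[5] N. Morandi, R. Leus, J. Matuschke, and H. Yaman, "The traveling salesman problem with drones: The benefits of retraversing the arcs," *Transp. Sci.*, 2023, doi:10.1287/trsc.2022.0230; arXiv:2207.03441.

[6] A. Kotzig, "Moves without forbidden transitions in a graph," *Matematický časopis*, vol. 18, no. 1, pp. 76–80, 1968.

[7] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

[8] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, pp. 852–853, 1975.
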